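\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On Approximately Fair Reward Sharing in Blockchain Mining Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can, Hougaard and Pourpouneh showed that, under four side axioms, the reward sharing schemes satisfying both absolute and relative redistribution are the $k$-pseudo proportional schemes. We prove a sharp quantitative version of this theorem under weaker side conditions. Suppose that every round pays the same total $R$, and that the two fairness axioms hold up to a combined error $\eta$, in total variation, when a round is extended by any number of shares. Then the scheme is within $2\sqrt{R\eta}$ of a pseudo proportional scheme whose cutoff is set by a stopping rule. The bound does not depend on the length of the rounds and is optimal for every $\eta\le R/4$. The original theorem follows from the case $\eta=0$. For each fairness axiom alone we prove a linear bound, provided that the total is constant and awards depend only on rank and round length, and we show that the latter condition cannot be dropped. Under that condition and a budget limit, a square root bound for the two axioms together also holds with variable fees.
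\end{abstract}

\noindent\textit{Keywords:} Blockchain, mining pools, fairness, approximate axioms, resource allocation.

\noindent\textit{JEL Classification:} D63, D31, L86.

\section{Introduction}

Bitcoin \citep{nakamoto} pays a reward to whoever adds a block to its ledger. A single miner earns this reward so rarely that most miners work in groups and divide what they win. The rule used for this division determines their income, and it is natural to ask which rules are fair.

\subsection{Pools and Redistribution}

The members of a \emph{pool} document their work by submitting partial solutions, called \emph{shares}. A \emph{round} ends when a share solves the full puzzle, and a \emph{reward sharing scheme} assigns an award to each share. \citet{chp}, henceforth CHP, proposed two fairness axioms for the event that a round lasts one share longer. Under \emph{absolute redistribution} the earlier shares all lose the same amount. Under \emph{relative redistribution} they all lose the same fraction.

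CHP combine these with four side axioms: fixed total reward, budget limit, round based rewards and ordinality. Their Theorems 1 and 2 describe the schemes that satisfy each fairness axiom. Their Theorem 3 states that both hold exactly for the \emph{$k$-pseudo proportional} schemes, which divide the reward equally in rounds of fewer than $k$ shares and pay nothing after the $k^{th}$ share.\footnote{Theorem numbers and the wording of axioms refer to the July 2021 arXiv version of CHP.}

The fairness axioms are exact equalities, so these theorems do not apply to a scheme that violates them slightly, for instance by paying a small bonus to the finder of the block. Since rounds can be arbitrarily long, it is not clear that such a scheme must resemble an exactly fair one.

\subsection{Our contribution}

We measure the violation of an axiom by the largest amount of money that must be moved between shares to restore it when a round is extended by any number of shares. Write $\eta_a$ and $\eta_r$ for the two violations and $\eta$ for their sum. Distances between schemes are measured in the same way.

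Our main result, Theorem~\ref{thm:main}, assumes only that all rounds of all histories pay the same total $R$. It states that the scheme is within
\[
2\sqrt{R\eta}
\]
of a \emph{stopped proportional} scheme, that is, a pseudo proportional scheme whose cutoff is chosen by a stopping rule. For every $\eta\le R/4$ this bound is the best possible, constant included. The theorem strengthens Theorem 3 of CHP in two ways: the fairness axioms need not hold exactly, and neither ordinality nor round based rewards is required once the total is constant. Under the side axioms of CHP the nearby scheme is $k$-pseudo proportional, so $\eta=0$ gives their theorem.

Three further results complete the picture. First, under the side axioms of CHP, each fairness axiom alone gives a bound that is linear in its violation (Theorems~\ref{thm:abs} and~\ref{thm:rel}). Second, these linear bounds fail completely without ordinality: a scheme can almost satisfy one axiom and still differ by almost the whole reward from every scheme with the same total that satisfies it (Proposition~\ref{prop:fail}). The robustness in Theorem~\ref{thm:main} is therefore due to the interaction of the two axioms. Third, if awards depend only on rank and round length, the constant total can be replaced by a budget limit and a square root bound survives (Theorem~\ref{thm:fees}).

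\subsection{Related Literature}

The closest work is CHP, from which we take the model, the axioms and the three exact classes. Their proof of Theorem 3 rests on the observation that the two axioms together freeze any unequal allocation, and Lemma~\ref{lem:basic}(ii) is a quantitative form of that observation. Their example showing that ordinality is independent of the other axioms is a stopped proportional scheme. Reward schemes are studied from the viewpoints of incentives and risk by \citet{rosenfeld}, \citet{schrijvers} and \citet{fisch}. \citet{chen} and \citet{leshno} give exact characterizations of proportional rewards at the level of the protocol. We know of no earlier quantitative version of the theorems of CHP.

In terms of method, the question whether approximate solutions lie near exact ones goes back to \citet{hyers}; see also \citet{anderson}. The idea of building the exact solution as a limit, which we use in Theorems~\ref{thm:abs} and~\ref{thm:fees}, comes from that literature. \citet{chambers} pursue the question for axioms of decision theory, and \citet{mossel} and \citet{keller} prove quantitative versions of Arrow's theorem. With a constant total, relative redistribution is formally the choice axiom of \citet{luce} restricted to nested menus.

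Section~\ref{sec:model} sets up the model and Section~\ref{sec:axioms} defines the axioms and their violations. Section~\ref{sec:results} states the results and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Model and notation}\label{sec:model}

A \emph{share} $s$ consists of a hash and a time signature $\tau(s)\in\mathbb R_+$. A \emph{history} $H$ is any finite set of shares with distinct time signatures, partitioned into consecutive nonempty \emph{rounds}. As in CHP, the partition records which shares are full solutions. The \emph{rank} of a share is its position in its round. A \emph{scheme} $\alpha$ assigns an award $\alpha(s,H)\ge0$ to every share of every history. The block reward is $B>0$.

We always regard a round $P$ as given together with its history. We write $x(P)\in\mathbb R_+^{|P|}$ for the awards that $\alpha$ gives to its shares, listed by rank, and $y(P)$ for the awards under a second scheme $\beta$. These vectors may depend on hashes, on time signatures and on the other rounds.

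A round $Q$ is an \emph{extension} of $P$, written $P\prec Q$, if it is obtained by appending one or more shares to the end of $P$ and leaving the other rounds unchanged. We call $P$ an \emph{initial segment} of $Q$ if $P\prec Q$ or $P=Q$. Each round $Q$ has exactly one initial segment of each length $n\le|Q|$.

For $v\in\mathbb R^m$, let $\sigma(v)$ be the sum of its coordinates and $v|_n$ the vector of its first $n$ coordinates. Let $u_m=(1/m,\dots,1/m)\in\mathbb R^m$ and let $e_i$ be the $i^{th}$ unit vector. Put
\[
\|v\|=\frac12\sum_{i=1}^m|v_i|,\qquad D(v)=\|v-\sigma(v)u_m\|.
\]
If $\sigma(v)=0$, then $D(v)=\|v\|$, and this number is the sum of the positive coordinates of $v$. Hence the distance between two allocations of the same total is the amount that must change hands to turn one into the other. The function $D$ measures inequality. It is a seminorm that vanishes exactly on the constant vectors.

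\begin{definition}
The \emph{distance} between two schemes is $d(\alpha,\beta)=\sup_P\|x(P)-y(P)\|$, where $P$ ranges over all rounds of all histories.
\end{definition}

\begin{example}\label{ex:bonus}
The \emph{proportional} scheme with net reward $R$ pays $Ru_n$ in a round of length $n$. With a \emph{finder's bonus} $\varphi\in(0,1]$ it pays $(1-\varphi)Ru_n+\varphi Re_n$.
\end{example}

\section{Axioms}\label{sec:axioms}

We use three side conditions.

\medskip
$\bullet$ \textbf{Budget limit:} $\sigma(x(P))\le B$ for every round $P$.

$\bullet$ \textbf{Constant total:} There is $R\in(0,B]$ such that $\sigma(x(P))=R$ for every round $P$.

$\bullet$ \textbf{Rank based rewards:} $x(P)$ depends only on $n=|P|$. In this case we write $x^n$ for it.

\begin{remark}\label{rem:side}
Besides budget limit, CHP assume that the rounds of any one history pay the same total (fixed total reward), that the awards in a round do not depend on other rounds (round based rewards), and that an order preserving time-shift of one share leaves the other awards unchanged (ordinality). By their Lemma 1, the first two of these imply that all rounds of all histories pay the same total. By their Lemma 2, all three imply rank based rewards. The converse implications from our conditions are immediate. Thus, apart from the scheme that never pays anything, their four side axioms are equivalent to constant total together with rank based rewards.
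\end{remark}

Given $P\prec Q$ with $|P|=n$, we abbreviate
\[
x=x(P),\qquad z=x(Q)|_n,\qquad \ell=\sigma(x)-\sigma(z).
\]
So $x$ and $z$ are the awards of the same shares before and after the extension, and $\ell$ is their total loss. Under constant total, $\ell$ is the amount paid to the added shares.

\medskip
$\bullet$ \textbf{Absolute redistribution:} For every extension by one share, $z-x$ is a constant vector.

$\bullet$ \textbf{Relative redistribution:} For every extension by one share, $z_ix_j=z_jx_i$ for all $i,j\le n$.

\begin{remark}\label{rem:zero}
CHP state relative redistribution only for shares with $x_i,x_j\neq0$, but the proof of their Theorem 2 uses the form above. That form is needed: the scheme with $x^2=(R,0)$ and $x^n=Ru_n$ for $n\ne2$ meets the literal axiom and is not in their class. For their Theorem 3 the distinction is immaterial. Indeed, constant total and absolute redistribution give $z=x-\ell u_n$ with $\ell\geq0$, so a zero coordinate of $x$ forces $z=x$.
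\end{remark}

Given the total loss $\ell$, each axiom prescribes what $z$ should be. We measure the distance to these prescriptions by
\[
a(P,Q)=\|z-(x-\ell u_n)\|=D(z-x),\qquad r(P,Q)=\Big\|z-\frac{\sigma(z)}{\sigma(x)}\,x\Big\|,
\]
with $r(P,Q)=0$ if $x=0$.

\begin{definition}
The \emph{violations} of a scheme are $\eta_a=\sup_{P\prec Q}a(P,Q)$, $\eta_r=\sup_{P\prec Q}r(P,Q)$ and $\eta=\eta_a+\eta_r$.
\end{definition}

The first lemma shows that, when $\eta$ is small, shares that are paid unequally can lose very little.

\begin{lemma}\label{lem:basic}
(i) $D(v|_n)\le D(v)$ for all $v\in\mathbb R^m$ and $n\le m$.

(ii) For every scheme and all $P\prec Q$, we have $|\ell|\,D(x)\le\sigma(x)\big(a(P,Q)+r(P,Q)\big)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:basic}. \end{proof}

The second lemma shows that zero violation is the same as the original axiom, and that a small violation is necessary for being near a fair scheme.

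\begin{lemma}\label{lem:viol}
Let $\alpha$ have constant total $R$.

(i) If $P\prec Q\prec Q'$, then $a(P,Q')\le a(P,Q)+a(Q,Q')$ and $r(P,Q')\le r(P,Q)+r(Q,Q')$. In particular, $\eta_a=0$ if and only if absolute redistribution holds, and $\eta_r=0$ if and only if relative redistribution holds.

(ii) Let $\beta$ have constant total $R$. If $\beta$ satisfies absolute redistribution, then $\eta_a(\alpha)\le2d(\alpha,\beta)$. If $\beta$ satisfies relative redistribution, then $\eta_r(\alpha)\le2d(\alpha,\beta)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:viol}. \end{proof}

\begin{remark}
It would not be enough to bound the error of each one-share extension. Let $x^n=R(p_n,1-p_n,0,\dots,0)$ for $n\ge2$, where $p_n$ climbs from $0$ to $1$ in steps of $1/L$ and then stays at $1$. All one-share errors are at most $R/L$, but $\eta_a=\eta_r=R$. By Lemma~\ref{lem:viol}(ii), the scheme is at distance at least $R/2$ from every scheme with total $R$ that satisfies either axiom.
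\end{remark}

\section{Approximately fair reward sharing schemes}\label{sec:results}

In Sections~\ref{sec:abs}--\ref{sec:both}, schemes that are compared have the same constant total $R$.

\subsection{Absolute Fairness}\label{sec:abs}

CHP call a rank based scheme \emph{absolute fair} if
\begin{equation}\label{eq:abs}
y^n_i=R\Big(\varepsilon(i)-\sum_{j=i+1}^n\frac{\varepsilon(j)}{j-1}\Big)
\end{equation}
for some $\varepsilon:\mathbb N\to[0,1]$ with $\varepsilon(1)=1$ and $\varepsilon(i)\ge\sum_{j>i}\varepsilon(j)/(j-1)$ for all $i$. For $n\geq2$, formula~\eqref{eq:abs} amounts to the recursion $y^n=\big(y^{n-1}-R\varepsilon(n)u_{n-1},\,R\varepsilon(n)\big)$. These schemes therefore have constant total and satisfy absolute redistribution.

\begin{theorem}\label{thm:abs}
If $\alpha$ satisfies constant total and rank based rewards, then there is an absolute fair scheme $\beta$ with $d(\alpha,\beta)\le\eta_a$. For the finder's bonus scheme of Example~\ref{ex:bonus}, no absolute fair scheme is closer than $\eta_a$.
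\end{theorem}
\begin{proof} See Appendix~\ref{app:abs}. \end{proof}

\subsection{Relative Fairness}

CHP call a rank based scheme \emph{relative fair} if
\begin{equation}\label{eq:rel}
y^n_i=R\,\varepsilon(i)\prod_{j=i+1}^n\big(1-\varepsilon(j)\big)
\end{equation}
for some $\varepsilon:\mathbb N\to[0,1]$ with $\varepsilon(1)=1$. The recursion is now $y^n=\big((1-\varepsilon(n))y^{n-1},\,R\varepsilon(n)\big)$, so these schemes have constant total and satisfy relative redistribution.

\begin{theorem}\label{thm:rel}
If $\alpha$ satisfies constant total and rank based rewards, then there is a relative fair scheme $\beta$ with $d(\alpha,\beta)\le6\eta_r$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:rel}. \end{proof}

Together with Lemma~\ref{lem:viol}(ii), these theorems determine the distance to each class up to a constant factor. Zero violation gives Theorems 1 and 2 of CHP.

\subsection{Consensus between absolute and relative redistribution}\label{sec:both}

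We now impose both axioms and give up rank based rewards. The cutoff of a pseudo proportional scheme may then depend on what has been observed.

\begin{definition}
Let $\mathcal K$ be a set of rounds, each of length at least two and none extending another, and let $\delta:\mathcal K\to[0,R]$. The associated \emph{stopped proportional} scheme pays $y(P)=Ru_{|P|}$ if no initial segment of $P$ lies in $\mathcal K$. If $P$ has an initial segment $K\in\mathcal K$ of length $k$, it pays
\[
y(P)=\Big(\underbrace{\frac{R-\delta(K)}{k-1},\dots,\frac{R-\delta(K)}{k-1}}_{k-1},\ \delta(K),\ 0,\dots,0\Big).
\]
\end{definition}

The \emph{$k$-pseudo proportional} schemes of CHP are those where $\mathcal K$ consists of all rounds of length $k$ and $\delta$ is constant. Their case $k=\infty$ is the proportional scheme, where $\mathcal K=\emptyset$.

In a stopped proportional scheme, adding one share either leaves the earlier awards unchanged or takes them from one constant vector to another. Both fairness axioms therefore hold, and by Lemma~\ref{lem:viol}(ii) every $\alpha$ is at distance at least $\eta/4$ from this class. Our main result is the optimal bound in the other direction.

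\begin{theorem}\label{thm:main}
(i) If $\alpha$ has constant total $R$, then there is a stopped proportional scheme $\beta$ with
\[
d(\alpha,\beta)\le2\sqrt{R\eta}.
\]
If $\alpha$ is round based, $\beta$ can be taken round based. If $\alpha$ is rank based, $\beta$ can be taken $k$-pseudo proportional for some $k\le\infty$.

(ii) For every $\eta_0\in(0,R/4]$ and $\gamma>0$ there is an absolute fair scheme with $\eta\le\eta_0$ whose distance from every stopped proportional scheme is at least $2\sqrt{R\eta_0}-\gamma$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

Distances never exceed $R$. So among schemes with violation at most $\eta_0$, the supremum of the distance to the stopped proportional class is exactly $\min\{2\sqrt{R\eta_0},R\}$.

The scheme $\beta$ is explicit. It pays equally until the inequality $D(x(P))$ first exceeds $\sqrt{R\eta}$, and then it stops. From that point on, Lemma~\ref{lem:basic} prevents $\alpha$ from paying more than $\sqrt{R\eta}$ to all later shares together.

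\begin{corollary}\label{cor:exact}
Let $\alpha$ have constant total $R$.

(i) It satisfies absolute and relative redistribution if and only if it is stopped proportional.

(ii) It satisfies both axioms and gives every share a positive award if and only if it is proportional.

(iii) If $c>0$ and every round has an extension in which the added shares receive at least $cR$ in total, then $\alpha$ is within $\eta/c$ of the proportional scheme.
\end{corollary}
\begin{proof}
Part (i) follows from Lemma~\ref{lem:viol}(i) and Theorem~\ref{thm:main}(i) with $\eta=0$. For (ii), a share added to a round in $\mathcal K$ receives nothing, so positivity is equivalent to $\mathcal K=\emptyset$. For (iii), Lemma~\ref{lem:basic}(ii) gives $cR\,D(x(P))\le R\eta$ for every $P$.
\end{proof}

By Remarks~\ref{rem:side} and~\ref{rem:zero}, Theorem 3 of CHP is the rank based case of Theorem~\ref{thm:main}(i) with $\eta=0$. Their characterization of the proportional scheme is the rank based case of Corollary~\ref{cor:exact}(ii).

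\subsection{The role of the side conditions}

If the fee varies between rounds, the total is no longer constant. Call a scheme \emph{equal-then-frozen} if, for every extension by one share, $z$ is a constant vector when $x$ is constant and $z=x$ otherwise. As a round grows, such a scheme pays all shares equally until a new share is paid differently, and after that it never revises an award. Examples are the stopped proportional schemes and pay-per-share.

\begin{theorem}\label{thm:fees}
(i) A scheme satisfies absolute and relative redistribution, as defined in Section~\ref{sec:axioms}, if and only if it is equal-then-frozen.

(ii) If $\alpha$ satisfies budget limit and rank based rewards, then there is an equal-then-frozen scheme $\beta$ with the same two properties and $d(\alpha,\beta)\le\sqrt{2B\eta}+2\eta$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:fees}. \end{proof}

Our last result shows that Theorems~\ref{thm:abs} and~\ref{thm:rel} fail without ordinality. It also shows that, for the two axioms together, one cannot drop both constant total and rank based rewards.

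\begin{prop}\label{prop:fail}
Let $G\ge2$ be an integer.

(i) There are round based schemes $\alpha_1,\alpha_2$ with constant total $R$, $\eta_a(\alpha_1)\le R/G$ and $\eta_r(\alpha_2)\le R/G$, each at distance at least $(1-2/G)R$ from every scheme with constant total $R$ that satisfies either fairness axiom.

(ii) There is a round based scheme $\alpha_3$ satisfying budget limit, with $\eta(\alpha_3)\le B/G$, at distance at least $(1-1/G)B/2$ from every scheme that satisfies budget limit and absolute redistribution.
\end{prop}
\begin{proof} See Appendix~\ref{app:fail}. \end{proof}

\section{Conclusion}\label{sec:conclusion}

The three characterizations of CHP are the zero violation cases of inequalities that hold uniformly in the length of the rounds. With a constant total, the third also extends, with an optimal bound, to schemes that use time signatures and other rounds. Table~\ref{tab} summarizes the results. We do not claim that the constants in Theorems~\ref{thm:rel} and~\ref{thm:fees} are optimal.

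\begin{table}[h]
\centering\small
\caption{Guaranteed distance to an exactly fair scheme. ``Fails'' means that no bound tends to zero with the violation.}\label{tab}
\begin{tabular}{llll}
\hline
Fairness axiom & Side conditions & Distance & Result\\ \hline
Absolute & constant total, rank based & $\eta_a$ (optimal) & Theorem~\ref{thm:abs}\\
Relative & constant total, rank based & $6\eta_r$ & Theorem~\ref{thm:rel}\\
Either one alone & constant total & fails & Proposition~\ref{prop:fail}\\
Both & constant total & $2\sqrt{R\eta}$ (optimal for $\eta\le R/4$) & Theorem~\ref{thm:main}\\
Both & budget limit, rank based & $\sqrt{2B\eta}+2\eta$ & Theorem~\ref{thm:fees}\\
Both & budget limit & fails & Proposition~\ref{prop:fail}\\ \hline
\end{tabular}
\end{table}

\section*{Appendix}
\appendix

Awards, violations and distances all scale linearly with the unit of money. We take $R=1$ when the total is constant, and $B=1$ when only budget limit is assumed.

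\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

\begin{proof}
\textbf{Part (i).} Let $\mu$ and $\mu'$ be the means of the coordinates of $v$ and of $v|_n$. Replacing $v$ by $-v$ if necessary, assume $\mu'\ge\mu$. Writing $t^+=\max\{t,0\}$, we have
\[
D(v|_n)=\sum_{i\le n}(v_i-\mu')^+\le\sum_{i\le m}(v_i-\mu)^+=D(v).
\]

\textbf{Part (ii).} The claim is trivial if $x=0$. Otherwise the two prescriptions are $x-\ell u_n$ and $x-\ell x/\sigma(x)$. Their distance from each other is $|\ell|D(x)/\sigma(x)$, and their distances from $z$ are $a(P,Q)$ and $r(P,Q)$. The triangle inequality gives the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:viol}}\label{app:viol}

\begin{proof}
Let $w\in\mathbb R^m$ with $\sigma(w)=0$, let $n\le m$, and let $p\in\mathbb R^n_+$ with $\sigma(p)=1$. Since $|\sigma(w|_n)|\le\sum_{i>n}|w_i|$,
\begin{equation}\label{eq:contract}
\big\|w|_n-\sigma(w|_n)\,p\big\|\le\|w\|.
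\end{equation}

\textbf{Part (i).} Let $n=|P|$ and $m=|Q|$. By the triangle inequality and Lemma~\ref{lem:basic}(i),
\[
a(P,Q')\le D\big(x(Q)|_n-x(P)\big)+D\big((x(Q')|_m-x(Q))|_n\big)\le a(P,Q)+a(Q,Q').
\]
Next write $x(Q)|_n=q\,x(P)+w$ and $x(Q')|_m=q'x(Q)+w'$, where $q,q'\in[0,1]$ are the sums of the left-hand sides. Then $\sigma(w)=\sigma(w')=0$, $\|w\|=r(P,Q)$ and $\|w'\|=r(Q,Q')$. The vector $x(Q')|_n=qq'x(P)+q'w+w'|_n$ has sum $qq'+\sigma(w'|_n)$. By~\eqref{eq:contract},
\[
r(P,Q')=\big\|q'w+w'|_n-\sigma(w'|_n)x(P)\big\|\le\|w\|+\|w'\|.
\]
Each axiom says that its error vanishes on one-share extensions. By the two inequalities, it then vanishes on all extensions.

\textbf{Part (ii).} Put $w(P)=x(P)-y(P)$, which has sum zero. Let $P\prec Q$ and $n=|P|$. If $\beta$ satisfies absolute redistribution, then $y(Q)|_n-y(P)$ is constant by part (i). So the error of $\alpha$ is
\[
a(P,Q)=D\big(w(Q)|_n-w(P)\big)\le D(w(Q))+D(w(P))\le2d(\alpha,\beta).
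\]
If $\beta$ satisfies relative redistribution, then $y(Q)|_n=q\,y(P)$ for some $q\in[0,1]$, and $\sigma(x(Q)|_n)=q+\sigma(w(Q)|_n)$. By~\eqref{eq:contract},
\[
r(P,Q)=\big\|w(Q)|_n-\sigma(w(Q)|_n)x(P)-q\,w(P)\big\|\le2d(\alpha,\beta).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:abs}}\label{app:abs}

\begin{proof}
\textbf{Step 1: a family of absolute fair schemes.} Let $b=(b_1,b_2,\dots)$ be nonnegative with $\sum_ib_i\le1$, and put
\begin{equation}\label{eq:bonus}
y^n=b|_n+\big(1-\sigma(b|_n)\big)u_n.
\end{equation}
Each $y^n$ is nonnegative with sum $1$. Let $\varepsilon(n)=y^n_n$, so that $\varepsilon(1)=1$. For $n\ge2$ the vector $y^{n-1}-y^n|_{n-1}$ is constant with sum $\varepsilon(n)$, so it equals $\varepsilon(n)u_{n-1}$. This gives~\eqref{eq:abs}. Since $y^n_i\ge0$ for all $n\geq i$, we also have $\varepsilon(i)\ge\sum_{j>i}\varepsilon(j)/(j-1)$. Hence~\eqref{eq:bonus} is absolute fair.

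\textbf{Step 2: the bound.} By a diagonal argument there are $m_1<m_2<\cdots$ such that $b_i=\lim_jx_i^{m_j}$ exists for every $i$. Then $b\ge0$ and $\sum_ib_i\le1$. Define $\beta$ by~\eqref{eq:bonus}. The vector $x^n-y^n$ has sum zero and differs from $x^n-b|_n$ by a constant vector. Therefore
\[
\|x^n-y^n\|=D(x^n-b|_n)=\lim_jD\big(x^n-x^{m_j}|_n\big)\le\eta_a.
\]

\textbf{Step 3: the finder's bonus.} For this scheme $a(P,Q)=\varphi D(e_n)=\varphi(1-1/n)$ when $|P|=n$, so $\eta_a=\varphi$. Every absolute fair $\beta$ has $\sum_{j\ge2}\varepsilon(j)/(j-1)\le1$, and hence $\inf_n\varepsilon(n)=0$. It follows that $d(\alpha,\beta)\ge\sup_n\big(x^n_n-\varepsilon(n)\big)\ge\varphi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rel}}\label{app:rel}

\begin{proof}
It suffices to find, for each $N$, a function $\varepsilon$ such that~\eqref{eq:rel} satisfies $\|x^n-y^n\|\le6\eta_r$ for all $n\le N$. These functions have a pointwise convergent subsequence, and $y^n$ is continuous in $\varepsilon(1),\dots,\varepsilon(n)$, so the limit works for every $n$.

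\textbf{Construction.} Let $q(n,m)=\sigma(x^m|_n)$ for $0\le n\le m$. This is nondecreasing in $n$, with $q(0,m)=0$ and $q(m,m)=1$. By the definition of $\eta_r$,
\begin{equation}\label{eq:relerr}
\big\|x^m|_n-q(n,m)x^n\big\|\le\eta_r\qquad(1\le n\le m).
\end{equation}
Set $m_0=N$. As long as $m_j>0$, let $m_{j+1}$ be the largest $n<m_j$ with $q(n,m_j)<1/2$. The sequence decreases to $0$. For $m_{j+1}<i\le m_j$ put
\[
\varepsilon(i)=x_i^{m_j}/q(i,m_j),
\]
and put $\varepsilon(i)=0$ for $i>N$. The denominators are at least $1/2$. Moreover $\varepsilon(i)\in[0,1]$ and $\varepsilon(1)=1$.

\textbf{The bound.} Let $E_n=\|x^n-y^n\|$ and $E_0=0$. Fix $j$, and write $m=m_j$ and $k=m_{j+1}$. For $k<i\le m$ we have $1-\varepsilon(i)=q(i-1,m)/q(i,m)$. The products in~\eqref{eq:rel} therefore telescope, and for $k<n\le m$,
\[
q(n,m)\,y^n=\big(q(k,m)\,y^k,\ x^m_{k+1},\dots,x^m_n\big),
\]
where the first block is absent if $k=0$. By~\eqref{eq:relerr} and $q(k,m)<1/2$,
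\begin{equation}\label{eq:block}
\big\|q(n,m)y^n-x^m|_n\big\|=\big\|q(k,m)y^k-x^m|_k\big\|\le\tfrac12E_k+\eta_r.
\end{equation}
Taking $n=m$ gives $E_{m_j}\le\frac12E_{m_{j+1}}+\eta_r$. Starting from $E_0=0$, we obtain $E_{m_j}\le2\eta_r$ for all $j$. For general $k<n\le m$, inequalities~\eqref{eq:relerr} and~\eqref{eq:block} now give
\[
q(n,m)E_n\le\tfrac12E_k+2\eta_r\le3\eta_r.
\]
Since $q(n,m)\ge1/2$, we conclude that $E_n\le6\eta_r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Part (i).} Let $\theta=\sqrt\eta$. If $\theta\ge1/2$, the proportional scheme will do, because no distance exceeds $1$. So assume $\theta<1/2$.

Let $\mathcal K$ be the set of rounds $K$ such that $D(x(K))>\theta$ and $D(x(P))\le\theta$ for all $P\prec K$. No member of $\mathcal K$ extends another. Each has length at least two, since $D$ vanishes on $\mathbb R^1$. Let $\delta(K)$ be the last coordinate of $x(K)$, and let $\beta$ be the associated stopped proportional scheme.

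If $\alpha$ is round based, then membership in $\mathcal K$ and the value of $\delta$ do not depend on the other rounds, so $\beta$ is round based. If $\alpha$ is rank based, they depend only on the length, so $\beta$ is $k$-pseudo proportional for some $k\le\infty$.

Fix a round $Q$. We show that $\|x(Q)-y(Q)\|\le2\theta$.

\textbf{Case 1: no initial segment of $Q$ lies in $\mathcal K$.} Then $D(x(Q))\le\theta$, since otherwise the shortest initial segment with $D>\theta$ would lie in $\mathcal K$. Hence $\|x(Q)-y(Q)\|=D(x(Q))\le\theta$.

\textbf{Case 2: $Q$ has an initial segment $K\in\mathcal K$.} Let $k=|K|$, $p=x(K)$ and
\[
E=\|p-y(K)\|=D(p|_{k-1}).
\]
Lemma~\ref{lem:basic}(i) gives $E\le D(p)$. If $K^-$ is the initial segment of length $k-1$, then also
\[
E\le D(x(K^-))+a(K^-,K)\le\theta+\eta_a.
\]
Put $M=\min\{D(p),\theta+\eta_a\}$. Since $D(p)>\theta$ and $\eta_a\le\theta^2\le\theta$, we have
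\begin{equation}\label{eq:M}
E\le M\qquad\text{and}\qquad\theta\le M\le\theta+\eta_a\le2\theta<1.
\end{equation}
This settles the case $Q=K$.

Suppose now that $K\prec Q$. Let $z=x(Q)|_k$ and $\ell=1-\sigma(z)\in[0,1]$. The shares after $K$ receive $\ell$ in total under $\alpha$ and nothing under $\beta$. For the first $k$ shares,
\[
z-y(K)=\big(z-(1-\ell)p\big)+(1-\ell)\big(p-y(K)\big)-\ell\,y(K).
\]
The three terms have norms at most $\eta_r$, $(1-\ell)E$ and $\ell/2$. Therefore
\begin{equation}\label{eq:cost}
\|x(Q)-y(Q)\|=\|z-y(K)\|+\frac{\ell}{2}\le\eta_r+(1-\ell)E+\ell\le\eta_r+M+\ell(1-M).
\end{equation}
By Lemma~\ref{lem:basic}(ii), $\ell D(p)\le\eta$. If $\eta=0$, then $\ell=0$ because $D(p)>0$, and $\eta_r=M=0$, so the right-hand side of~\eqref{eq:cost} vanishes. If $\eta>0$, then $M>0$ and $\ell\le\eta/M$. By~\eqref{eq:M}, the right-hand side of~\eqref{eq:cost} is then at most
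\[
\eta_r+M+\frac\eta M-\eta=(M-\eta_a)+\frac{\theta^2}M\le\theta+\theta.
\]
This proves part (i).

\medskip
\textbf{Part (ii).} Let $\lambda=2\sqrt{\eta_0}\in(0,1]$. Choose an integer $L\ge\max\{1/\lambda,\,2/\gamma\}$ and put $N=L^2$. Define
\[
b_i=\begin{cases}(1-\lambda)/N,&i\le N,\\ \lambda/L,&N<i\le N+L,\\ 0,&i>N+L.\end{cases}
\]
Let $\alpha$ be the scheme $x^n=b|_n+(1-\sigma(b|_n))u_n$. It is absolute fair by Step 1 of Appendix~\ref{app:abs}, so $\eta_a=0$.

\textbf{The violation.} Let $P\prec Q$ with $|P|=n$. Since $z=x^n-\ell u_n$,
\[
r(P,Q)=\|z-(1-\ell)x^n\|=\ell\,D(x^n).
\]
Also $z\ge b|_n$ coordinatewise, so $\ell\le1-\sigma(b|_n)$. If $n\le N$, then $D(x^n)=0$. If $n\ge N+L$, then $\ell=0$. It remains to consider $n=N+j$ with $0<j<L$. Here $x^n$ is a constant vector plus $\kappa$ in each of the last $j$ coordinates, where $\kappa=\lambda/L-(1-\lambda)/N\in[0,\lambda/L]$. Thus $D(x^n)=\kappa j(1-j/n)\le\lambda j/L$, while $\ell\le\lambda(1-j/L)$. We obtain
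\[
r(P,Q)\le\lambda^2\,\frac jL\Big(1-\frac jL\Big)\le\frac{\lambda^2}4=\eta_0.
\]

\textbf{The distance.} Let $\beta$ be any stopped proportional scheme and $P$ any round of length $N+L$. Under $\alpha$ each of the last $L$ shares receives $\lambda/L$. Under $\beta$ at most one of them receives more than $1/N$. Indeed, if $\beta$ has not stopped, each receives $1/(N+L)$. If it stopped at $k\le N$, each receives $0$. If it stopped at $k>N$, every share except the $k^{th}$ receives at most $1/(k-1)\le1/N$. Since $x(P)-y(P)$ has sum zero,
\[
d(\alpha,\beta)\ge(L-1)\Big(\frac\lambda L-\frac1{L^2}\Big)\ge\lambda-\frac2L\ge2\sqrt{\eta_0}-\gamma.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:fees}}\label{app:fees}

\begin{proof}
\textbf{Part (i).} If $x$ and $z$ are both constant, or if $z=x$, then both axioms hold for that extension. Conversely, suppose both axioms hold. If $x$ is constant, then so is $z$, by absolute redistribution. If $x$ is not constant, then $x\ne0$, and relative redistribution gives $z=cx$ for some $c$. As $z-x=(c-1)x$ must be constant, $c=1$.

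\textbf{Part (ii).} If $\eta=0$, then $\alpha$ satisfies both axioms and we take $\beta=\alpha$. Otherwise let $\theta=\sqrt{\eta/2}>0$. Let $k$ be the least $n$ with $D(x^n)>\theta+\eta_a$, or $k=\infty$ if there is none. Note that $k\ge2$. For $n<k$ put $y^n=\sigma(x^n)u_n$, so that $\|x^n-y^n\|\le\theta+\eta_a$. If $k=\infty$ we are done.

Suppose $k<\infty$. For $n\ge k$, Lemma~\ref{lem:basic}(i) gives
\[
D(x^n)\ge D(x^n|_k)\ge D(x^k)-\eta_a>\theta.
\]
By Lemma~\ref{lem:basic}(ii) and budget limit, every extension from length $n\ge k$ to length $m$ has $|\ell|\le\eta/\theta=2\theta$. The relative prescription is at distance $|\ell|/2$ from $x^n$, so
\[
\big\|x^m|_n-x^n\big\|\le\eta_r+\theta\qquad(m>n\ge k).
\]
Moreover $D(x^m|_{k-1})\le D(x^{k-1})+\eta_a\le\theta+2\eta_a$ for $m\ge k$. Let $b$ be a coordinatewise limit of a subsequence of $(x^m)$. Then $b\ge0$, $\sum_ib_i\le1$, and
\[
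\big\|b|_n-x^n\big\|\le\eta_r+\theta\quad(n\ge k),\qquad D(b|_{k-1})\le\theta+2\eta_a.
\]
Let $\hat b$ be $b$ with each of its first $k-1$ coordinates replaced by their mean, and put $y^n=\hat b|_n$ for $n\ge k$. For these $n$,
\[
\|x^n-y^n\|\le2\theta+2\eta_a+\eta_r\le\sqrt{2\eta}+2\eta.
\]
The scheme $\beta$ is rank based and satisfies budget limit. For $n<k$ both $y^n$ and $y^{n+1}|_n$ are constant, and for $n\ge k$ they are equal. Hence $\beta$ is equal-then-frozen.
\end{proof}

\section{Proof of Proposition~\ref{prop:fail}}\label{app:fail}

\begin{proof}
The examples pay many small prizes, and the winner of each prize is revealed only after the candidates have been submitted. An exactly fair scheme has already ranked the candidates by then.

\textbf{Construction.} For $j=1,\dots,G^2$, let \emph{group} $j$ consist of the $G$ shares with ranks $(j-1)G+2,\dots,jG+1$. If the round has a share $s$ of rank $jG+2$, then the member of group $j$ in position $1+(\lfloor\tau(s)\rfloor\bmod G)$ is a \emph{winner}. Let $c(P)\in\{0,1\}^{|P|}$ indicate the winners of $P$. Writing $c=c(P)$, $n=|P|$ and $w=Ge_1+c$, define the award vectors
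\[
\alpha_1:\ \frac c{G^2}+\Big(1-\frac{\sigma(c)}{G^2}\Big)u_n,\qquad
\alpha_2:\ \frac w{\sigma(w)},\qquad
\alpha_3:\ \frac c{G^2}.
\]
All three schemes are round based. The first two have total $1$, and the third has total at most $1$.

\textbf{The violations.} Let $P\prec Q$. A share of $P$ that is a winner in $Q$ but not in $P$ must lie in the group containing rank $n$. So $c(Q)|_n-c(P)$ is either zero or a unit vector $e_i$. In the first case the errors considered below vanish. In the second case:
\begin{itemize}
\item For $\alpha_1$ and $\alpha_3$ we have $a(P,Q)=D(e_i)/G^2\le1/G^2$.
\item For $\alpha_3$, either $x=0$ and $r(P,Q)=0$, or $r(P,Q)=\|e_i-x/\sigma(x)\|/G^2\le1/G^2$. Hence $\eta(\alpha_3)\le2/G^2\le1/G$.
\item For $\alpha_2$ the vector $z$ is a multiple of $w+e_i$, so
\[
r(P,Q)=\sigma(z)\Big\|\frac{w+e_i}{\sigma(w)+1}-\frac w{\sigma(w)}\Big\|\le\frac{\|e_i-w/\sigma(w)\|}{\sigma(w)+1}\le\frac1G.
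\]
\end{itemize}

\textbf{The distances.} Let $\beta$ be an exactly fair scheme as in (i) or (ii). When a share is added, $\beta$ either shifts the earlier awards by a common amount or multiplies them by a common nonnegative factor. So a share that receives no more than another does so in every extension.

Build a history with a single round, one share at a time. Whenever a group has just been completed, pick a member with the smallest award under $\beta$, and choose the time signature of the next share so that this member becomes the winner. This is possible because time signatures are unbounded. Stop at length $G^3+2$, when every group has a winner.

In the final round, $\beta$ gives each winner at most the average award of its group. The winners therefore receive at most $1/G$ in total. They receive $1$ under $\alpha_1$ and $\alpha_3$, and $G/(G+1)\ge1-1/G$ under $\alpha_2$. In (i) the totals of the two schemes agree, so the distance is at least $1-2/G$. In (ii) the winners' coordinates alone contribute at least $(1-1/G)/2$ to the distance.
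\end{proof}

\end{document}
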